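# A lower bound for predictive regression: the cost of reporting one coefficient vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shephard (2020) fits a linear regression by weighting each observation by the inverse length of its predictor vector. I ask how much better one can do when the errors are independent, have mean zero, and are restricted only by a bound on their average variance. Each linear contrast has its own simple minimax estimator. Reading all contrasts off one coefficient vector inflates their worst case mean squared error. Conditionally on the $p$ predictors, and after a linear change of coordinates, Shephard's estimator has inflation at most $p$. For centered elliptical predictors with a finite mean, under i.i.d. sampling with $n\to\infty$, every estimator has inflation at least of order $p/\log^3(2p)$, even if it is biased and nonlinear. For every full rank fixed design, the least inflation equals the squared $L^1$ projection constant of the design, up to a factor of order $\log^3(2p)$. Conditionally on a typical sample of spherical Gaussian or finite mean Student predictors, with $n$ a large enough power of $p$, its exact order is $p/\log^2p$.

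## 1 Introduction

Suppose outcomes are related to predictors $x_1,\dots,x_n$ spanning $\mathbb R^p$ by

$$
Y_j=x_j^\top\beta+U_j,\qquad \mathrm E[U_j]=0,\qquad \frac1n\sum_{j=1}^n\mathrm{Var}(U_j)\le1, \tag{1}
$$

with independent errors. An intercept, if present, counts as one of the $p$ predictors. The number 1 only fixes the units.

For thick tailed predictors, Shephard (2020) proposed

$$
\widehat\beta=S^{-1}\frac1n\sum_{j=1}^n g_jY_j,\qquad S=\frac1n\sum_{j=1}^n g_jx_j^\top,\qquad g_j=\frac{x_j}{|x_j|},
$$

where $|\cdot|$ is Euclidean length. The instruments $g_j$ are bounded, so the average variance in (1) is enough to control the precision of $\widehat\beta$. His aim was dependable standard errors. My question is how much precision is left for any other estimator to gain.

The benchmark is the best that can be done for one contrast $c^\top\beta$. Put

$$
\|b\|=\frac1n\sum_{j=1}^n|x_j^\top b|,\qquad \nu(c)=\max_{\|b\|\le1}c^\top b .
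$$

The minimax mean squared error for $c^\top\beta$ is $\nu(c)^2/n$. In practice a researcher reports a single vector $\widetilde\beta$, from which readers form their own contrasts and forecasts. Define its **inflation** as

$$
\Delta(\widetilde\beta)=\sup_{c\ne0}\ \sup_P\ \frac{\mathrm E_P[\{c^\top(\widetilde\beta-\beta)\}^2]}{\nu(c)^2/n}, \tag{2}
$$

where $P$ ranges over the laws in (1). The contrast is fixed before the data are drawn, so no multiple comparison is involved. If the variances were known, generalized least squares would keep every ratio in (2) at or below one.

Let $\lambda$ be the least norm of a linear projection of $\ell_1^n$ onto the column space of the design. It lies between $1$ and $\sqrt p$. I show that the best unbiased estimator has inflation exactly $\lambda^2$, and that $\Delta(\widehat\beta)\le p$ after a linear change of coordinates. The main result is that bias and nonlinearity gain very little. For every design,

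$$
\frac{\lambda^2}{C\log^3(2p)}\ \le\ \inf_{\widetilde\beta}\Delta(\widetilde\beta)\ \le\ \lambda^2 .
$$

Here and below $C$ denotes an absolute constant, and the infimum is over all estimators.

One might hope that a large i.i.d. sample would reveal the heteroskedasticity and remove the problem. It does not. With $p$ fixed, $n\to\infty$ and centered elliptical predictors with a finite mean, every estimator has limiting inflation at least $p/\{C\log^3(2p)\}$.

The logarithms cannot all be removed from the fixed design bound. On typical large spherical samples, $\widehat\beta$ has inflation close to $2p/\pi$. An explicit correction lowers this to order $p/\log^2p$, and no estimator has a smaller order.

Section 2 treats a single contrast and reviews related work. Section 3 introduces the projection constant. Section 4 states the conditional and unconditional lower bounds, Section 5 gives the correction, and Section 6 concludes. The longer proofs are collected in the Appendix.

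## 2 Why one contrast is easy, and the literature

### 2.1 A single contrast

**Assumption 1 (Conditional model).**

- **A1.** The predictors $x_1,\dots,x_n$ are fixed and span $\mathbb R^p$.
- **A2.** The errors are independent and (1) holds, with $\beta\in\mathbb R^p$ unrestricted.

**Theorem 1.** Under Assumption 1, the minimax mean squared error for $c^\top\beta$, over all estimators, is $\nu(c)^2/n$.

**Proof.** By the Hahn–Banach theorem there are numbers $s_j$ with $|s_j|\le\nu(c)$ and $n^{-1}\sum s_jx_j=c$. The estimator $n^{-1}\sum s_jY_j$ is unbiased, with variance at most $\nu(c)^2/n$.

Conversely, choose $b$ with $\|b\|=1$ and $c^\top b=\nu(c)$. Take $\beta=tb$ and $U_j\sim N(0,|x_j^\top b|)$, which satisfies (1). The statistic $n^{-1}\sum\mathrm{sign}(x_j^\top b)Y_j$ is sufficient for $t\in\mathbb R$ and is $N(t,1/n)$. The minimax risk for $c^\top\beta=t\nu(c)$ in this submodel is $\nu(c)^2/n$. QED.

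When $p=1$, the estimator $\widehat\beta=\sum\mathrm{sign}(x_j)Y_j/\sum|x_j|$ is therefore exactly minimax. When $p>1$, the best instrument $s_j$ need not be linear in $c$. The separate minimax estimates may then not come from any one vector.

### 2.2 Relating the problem to earlier work

Four strands of work are close to this paper.

First, the scalar estimator is the Cauchy estimator of So and Shin (1999); see Ibragimov, Kim and Skrobotov (2025) for recent developments. Baraud and Maillard (2025) study the error class (1). Their estimator reduces to Cauchy's when $p=1$ and satisfies $\mathrm E\|\widetilde\beta-\beta\|\le C\sqrt{p/n}$. Tajdini, Lee, Scarlett and Jamieson (2026) find sharp rates in prediction norm under a bound on conditional moments. Such losses maximize over contrasts inside the expectation, where dimension can be costly even with known variances. They give no lower bound for (2).

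Second, Hansen (2022) extended the Gauss–Markov theorem to unbiased estimators that need not be linear; Lei and Wooldridge (2022) clarify its scope. Robinson (1987) showed that, under regularity conditions, estimated weights are asymptotically efficient at each fixed law. Chaudhuri and Renault (2023) showed that weights tailored to a scalar target help when a parametric variance model is wrong. My results show that the advantage of tailoring can persist, in the worst case, against every vector estimator. Bickel and Ritov (2003) ask when one estimator can serve many functionals in nonparametric problems.

Third, He and Simpson (1993) showed that locally linear estimators have poor contamination bias in high dimension, while a minimum distance estimator comes within a dimension free factor of the best. Under (1) nonlinearity offers no comparable escape.

Fourth, I borrow several tools. Theorem 1 uses a hardest one dimensional submodel, as in Donoho (1994). The geometry in Section 3 is classical. Lindenstrauss (1964) obtained linear projections from Lipschitz retractions, and my lower bound is a statistical analogue that assumes no continuity. Its proof integrates by parts as in the van Trees inequality (Gill and Levit, 1995). It also matches moments under Poisson sampling, a device used by Wu and Yang (2016), among others. The logarithmic map in Section 5, and the inequality used to analyze it, are adapted from Kalton and Peck (1979).

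## 3 Instruments and the projection constant

Let $Q$ be a law on $\mathbb R^p$ with a finite mean, not concentrated on a proper linear subspace. Under Assumption 1 it is the empirical law of the predictors. Write $\|b\|=\int|x^\top b|\,dQ$, with dual norm $\nu$. Put $g(x)=x/|x|$, with $g(0)=0$, and

$$
S=\int g(x)x^\top dQ,\qquad p_*=\mathrm{tr}(S)/s_{\min},
$$

where $s_{\min}$ is the least eigenvalue of $S$.

**Definition 1.** An *instrument* is a bounded function $A$ with values in $\mathbb R^p$ and $\int A(x)x^\top dQ=I$. The *projection constant* is

$$
\lambda=\inf_A\ \operatorname*{ess\,sup}_x\|A(x)\|.
$$

The *type constant* $\tau$ is the least number such that $\mathrm E\,\nu(\sum\varepsilon_ic_i)\le\tau\{\sum\nu(c_i)^2\}^{1/2}$ for all finite families of vectors $c_i$ and independent fair signs $\varepsilon_i$.

An instrument defines the projection $f\mapsto x^\top\int Af\,dQ$ of $L^1(Q)$ onto the linear functions, whose norm is the essential supremum above. Under Assumption 1 it also defines the unbiased estimator $n^{-1}\sum A(x_j)Y_j$. Placing all the variance on one observation shows that

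$$
\Delta\Big(\frac1n\sum_jA(x_j)Y_j\Big)=\max_j\|A(x_j)\|^2. \tag{3}
$$

Shephard's instrument is $S^{-1}g(x)$.

An invertible linear change of the predictors leaves $\lambda$, $\tau$ and $\inf\Delta$ unchanged, but it alters Shephard's weights. Lewis (1978) proved that some such change gives $S=I$, and hence $p_*=p$. I call these *Lewis coordinates*. Cohen and Peng (2015) show how to compute the corresponding weights.

**Theorem 2.** For every such $Q$:

(a) The infimum defining $\lambda$ is attained, and $\lambda=\max\{\mathrm{tr}(M):\int\nu(Mx)\,dQ=1\}$, over $p\times p$ matrices $M$.

(b) $\|S^{-1}u\|^2\le p_*$ for all unit vectors $u$, and $1\le\lambda\le\sqrt p$.

(c) $1\le\tau\le1+\sqrt{2\log(2p)}$.

(d) If $a|b|\le\|b\|\le a'|b|$ for all $b$, with $a>0$, then $\tau\le a'/a$ and $\lambda\ge pa/\int|x|\,dQ$.

The proof is in Section 7.1. The bound $\lambda\le\sqrt p$ is due to Kadec and Snobar (1971). By (3) and part (b), $\Delta(\widehat\beta)\le p_*$ under Assumption 1.

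**Example 1.** Let $X\sim Q$ be spherically symmetric. Write $\gamma_p\sim\sqrt{2/(\pi p)}$ for the mean absolute coordinate of a uniform unit vector. Then $\|b\|=\gamma_p\mathrm E|X|\,|b|$ and $S=(\mathrm E|X|/p)I$. Part (d) gives $\lambda\ge p\gamma_p$, and Shephard's instrument attains this value. Hence

$$
\tau=1,\qquad \lambda^2=p^2\gamma_p^2\sim2p/\pi .
$$

The same values of $\tau$ and $\lambda$ hold for centered elliptical laws.

An intercept changes little. Scale $X$ so that $\gamma_p\mathrm E|X|=1$. Then $\mathrm E|b_0+X^\top b|$ lies between $\max(|b_0|,|b|)$ and $|b_0|+|b|$, so part (d) gives $\tau\le2$ and $\lambda^2\ge p/C$.

**Remark 1.** When $p=2$, as in Shephard's regressions for alpha and beta, $\lambda\le4/3$ by the theorem of Chalmers and Lewicki (2010). The cost becomes large only with many predictors.

## 4 Lower bounds

### 4.1 Conditional bounds

**Theorem 3.** Under Assumption 1:

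(a) Among estimators that are unbiased under every law in the model, linear or not, the least inflation is $\lambda^2$.

(b) Every estimator satisfies

$$
\Delta(\widetilde\beta)\ge\frac{\lambda^2}{C\tau^2\log^2(2p)}.
$$

The proof is in Sections 7.2 and 7.3. Combining the theorem with Theorem 2(c) gives the bounds in the Introduction.

The idea behind (b) is as follows. An estimator has to respond linearly, on average, to very small changes in the outcomes, since these can carry the signal. To beat $\lambda^2$ it has to discount large ones. Now an error equal to $y/2$ with probability $2/3$, and $-y$ with probability $1/3$, has mean zero. Any difference between the discounts at sizes $y$ and $y/2$ therefore produces bias. Only $O(\log 2p)$ doublings separate very small from large, so the discount cannot be phased in cheaply.

### 4.2 Unconditional bounds

Assumption 1 allows a separate error law for every observation. Now require the observations to be identically distributed.

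**Assumption 2 (Unconditional model).**

- **B1.** The pairs $(X_j,Y_j)$ are i.i.d. with $X_j\sim Q$, where $Q$ is as in Section 3, is known, and does not depend on $n$.
- **B2.** $Y_j=X_j^\top\beta+U_j$, with $\mathrm E[U_j\mid X_j]=0$ and $\mathrm E[U_j^2]\le1$.
- **B3.** $\sqrt n\,\|\beta\|\le h$, for a fixed finite $h\ge p^{3/2}$.

Define $\Delta_n$ by (2), using these laws and the norm $\nu$ of $Q$. Knowledge of $Q$ and the restriction B3 can only help the estimator, so the lower bound below also holds without them.

**Theorem 4.** Under Assumption 2, each contrast $c^\top\beta$ has an estimator with worst case mean squared error at most $\{1+o(1)\}\nu(c)^2/n$. For the whole vector,

$$
\frac{\lambda^2}{C\tau^2\log^3(2p)}\le\liminf_{n\to\infty}\inf_{\widetilde\beta}\Delta_n(\widetilde\beta)\le\limsup_{n\to\infty}\inf_{\widetilde\beta}\Delta_n(\widetilde\beta)\le\lambda^2 .
$$

The proof is in Sections 7.2 and 7.4.

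**Example 2 (Example 1, continued).** For centered elliptical predictors, with or without an intercept, the lower bound is $p/\{C\log^3(2p)\}$. In Lewis coordinates, Theorem 2(b) bounds the asymptotic variance of $\sqrt n\,c^\top(\widehat\beta-\beta)$ by $p\,\nu(c)^2$. No estimator can turn this factor $p$ into a uniform guarantee of order $p^{1-\epsilon}$, for any fixed $\epsilon>0$.

**Remark 2.** Theorem 4 does not conflict with the efficiency of feasible generalized least squares at each fixed law. The hard laws change with $n$. They are skewed and have rare errors of order $\sqrt n$, as a variance bound permits. Nor does the difficulty come from smoothing over continuous predictors. For $Q$ uniform on $\{-1,1\}^p$, Khintchine's inequality and Theorem 2(d) give the same order of lower bound as in Example 2.

## 5 Gaining the logarithms

Return to Assumption 1, with every $x_j\ne0$. Define

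$$
\mu=\max\Big\{\max_{i\ne j}|g_i^\top g_j|,\ \max_j\frac{|x_j|}{n\,s_{\min}}\Big\},\qquad \ell=\frac12\log\frac1{2\mu}.
$$

A small $\mu$ means that the predictor vectors are nearly orthogonal in pairs and that no observation dominates. Put

$$
\chi(t)=\max\{0,\,1+\ell^{-1}\log|t|\},\qquad\chi(0)=0 .
$$

Let $\widehat U$ be the vector of residuals from $\widehat\beta$. The corrected estimator is

$$
\widehat\beta_{\log}=\widehat\beta-S^{-1}\frac1n\sum_{j=1}^ng_j\widehat U_j\,\chi\big(\widehat U_j/|\widehat U|\big),
$$

with no correction when $\widehat U=0$. Above a threshold, each doubling of a residual's relative size raises its discount by the same amount. The estimator does not use the variance bound.

**Theorem 5.** Under Assumption 1, if every $x_j\ne0$ and $\mu\le1/20$, then $\Delta(\widehat\beta_{\log})\le11\,p_*/\ell^2$.

On spherical samples this matches the lower bound.

**Theorem 6.** Draw $x_j=R_jW_j$, where $W_j\sim N(0,I_p)$, $R_j>0$, and all these variables are independent. Suppose the $R_j$ have a common law, free of $p$, with $\mathrm E[R_j^q]<\infty$ for some $q>1$. Let $p\to\infty$ with

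$$
n^{1-1/q}/p^2\to\infty,\qquad\log n=o(\sqrt p).
$$

Compute $\Delta$ and $\lambda$ conditionally on the predictors. Then $\Delta(\widehat\beta)/p$ and $\lambda^2/p$ both converge in probability to $2/\pi$. With probability tending to one,

$$
\frac{p}{C\log^2p}\le\inf_{\widetilde\beta}\Delta(\widetilde\beta)\le\Delta(\widehat\beta_{\log})\le\frac{Cp}{\log^2p}.
$$

The proofs are in Sections 7.5 and 7.6. Theorem 6 covers spherical Student predictors with any fixed degrees of freedom above one.

## 6 Conclusions

Under a bound on the average error variance, Shephard's estimator is exactly minimax with one predictor. In the spherical samples of Theorem 6 it asymptotically has the least inflation among unbiased estimators. Allowing bias then gains a factor of order $\log^2p$ and no more. A researcher who cares about one contrast can do far better in the worst case, by choosing the instrument for that contrast.

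The exact power of the logarithm remains open for general designs and under Assumption 2. All the results concern mean squared error, and the bounds for arbitrary estimators use skewed errors. They leave open the symmetric case, the length of confidence intervals at a fixed level, and median regression.

## 7 Appendix

### 7.1 Proof of Theorem 2

(a) Give vector valued functions the norm $\int\nu(f)\,dQ$. On the subspace of functions $x\mapsto Mx$, consider the linear functional $\mathrm{tr}(M)$. Its bounded extensions to the whole space are exactly the maps $f\mapsto\int f^\top A\,dQ$ with $A$ an instrument. Such a map has norm $\operatorname{ess\,sup}\|A\|$. The Hahn–Banach theorem gives the claim.

(b) Cauchy–Schwarz gives $\|b\|^2\le\mathrm{tr}(S)\,b^\top Sb$. Taking $b=S^{-1}u$ proves the first claim, and Lewis coordinates then give $\lambda\le\sqrt p$. The identity $b=\int A(x)x^\top b\,dQ$ gives $\lambda\ge1$.

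In Lewis coordinates we also have $|b|^2=\int(g^\top b)(x^\top b)\,dQ\le|b|\,\|b\|$. Thus

$$
\int|x|\,dQ=p,\qquad|b|\le\|b\|\le\sqrt p\,|b|,\qquad\nu(c)\le|c|. \tag{4}
$$

(c) A single vector shows $\tau\ge1$. For the upper bound use Lewis coordinates and suppose $\sum\nu(c_i)^2=1$. Write $c_i=\int s_i(x)x\,dQ$ with $|s_i|\le\nu(c_i)$, and put $s=\sum\varepsilon_is_i$. Hoeffding's inequality gives $\mathrm E(|s(x)|-t)_+\le2e^{-t^2/2}$ for $t\ge1$. Truncating $s$ at $\pm t$ and using (4),

$$
\mathrm E\,\nu\Big(\sum\varepsilon_ic_i\Big)\le t+\int\mathrm E(|s(x)|-t)_+\,|x|\,dQ\le t+2pe^{-t^2/2}.
$$

Take $t=\sqrt{2\log(2p)}$.

(d) By duality $|c|/a'\le\nu(c)\le|c|/a$, which bounds $\tau$. The matrix $M=aI/\int|x|\,dQ$ has $\int\nu(Mx)\,dQ\le1$, so (a) bounds $\lambda$. QED.

### 7.2 A preliminary experiment

Both lower bounds follow from one result about point processes. Work in Lewis coordinates, and set

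$$
L=\lceil C_0\log(2p)\rceil,\qquad y_k=2^{-k}/L\quad(0\le k\le L),\qquad H=3p^3,\qquad\delta=H2^{-L/2}.
$$

By Theorem 2(c), the absolute constant $C_0$ can be chosen so that, for all $p$,

$$
L\ge8,\qquad p^2y_L\le\tfrac14,\qquad53\cdot8\sqrt{2L}\cdot L\tau\delta\le\tfrac12. \tag{5}
$$

A *jump* is a pair $(x,y)$, with site $x$ and size $y\in\{\pm y_0,\dots,\pm y_L\}$. One observes a finite multiset $N$ of jumps. I use two classes of laws for $N$, each with a parameter $b$ satisfying $|b|\le p$.

- **Class P.** $N$ is a Poisson process with finite intensity $\Lambda(x,y)Q(dx)$, where $\sum_yy\Lambda(x,y)=x^\top b$.
- **Class F.** $Q$ is an empirical law, with tied predictors kept as distinct sites. $N$ is a Poisson process as above, plus finitely many independent jumps, each with a nonrandom site and a size of mean zero.

In both classes, the expected sum of all squared sizes must be at most one. I call this sum the *budget*.

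**Theorem 7.** Let $F(N)\in\mathbb R^p$ be measurable, with $|F|\le p^2+p$. Suppose that $\mathrm E[\{c^\top(F-b)\}^2]\le\rho^2\nu(c)^2$ for all $c$ and all laws in one of the two classes. Then

$$
\lambda\le106\,\kappa L\tau\rho,
$$

where $\kappa=1$ for Class F and $\kappa=8\sqrt{2L}$ for Class P.

In Class P a single jump has to be imitated by Poisson numbers of jumps. The following lemma does this.

**Lemma 1.** There are finitely many nonzero reals $a$, with $a^2\le L/8$, and weights $w_a>0$ with $\sum w_aa^2\le1$, having the following property. Whenever $\psi(t)=e^{-t}\sum_{m\ge1}f_mt^m/m!$ with all $|f_m|\le H$,

$$
\Big|\sum_aw_a\,a\,\psi(a^2)-\frac{f_1}{8\sqrt{2L}}\Big|\le H4^{-L}.
$$

**Proof.** Put $v=\sqrt{L/8}\ge1$ and $\kappa=4L/v=8\sqrt{2L}$. Bernstein's inequality states that a polynomial $P$ of degree at most $4L$ satisfies $|P'(0)|\le\kappa\max_{[-v,v]}|P|$. For odd $P$, this maximum equals $\max_{[-v,v]}P$. Hence no hyperplane strictly separates $(1/\kappa,0,\dots,0)$ from the compact set

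$$
\{(a,a^3,\dots,a^{4L-1}):|a|\le v\}.
$$

That point is therefore a finite convex combination of points of the set, with weights $q_a$. Discard $a=0$ and put $w_a=q_a/a^2$. Then

$$
\sum_aw_a\,a\,\psi(a^2)=\sum_{m\ge1}\frac{\psi^{(m)}(0)}{m!}\sum_aq_aa^{2m-1}.
$$

The first term is $f_1/\kappa$, and the terms with $2\le m\le2L$ vanish. Since $|\psi^{(m)}(0)|\le2^mH$, the rest is at most

$$
H\sum_{m>2L}\frac{(L/4)^m}{m!}\le H\sum_{m>2L}(e/8)^m\le H4^{-L}
$$

in absolute value. QED.

**Proof of Theorem 7.** By (4), both $\|F\|$ and $\|F-b\|$ are at most $H$.

Take $M$ attaining the maximum in Theorem 2(a). Define the probability measure $\omega(dx)=\nu(Mx)Q(dx)$ and, where $Mx\ne0$, the contrast $c(x)=Mx/\nu(Mx)$.

Up to an $\omega$-null set, divide the sites into finitely many cells $\Gamma$ of positive $\omega$-measure, and choose vectors $c_\Gamma$, so that

$$
\nu(c_\Gamma)=1,\qquad\nu(c(x)-c_\Gamma)\le\delta y_L/H\quad\text{for }x\in\Gamma. \tag{6}
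$$

This is possible because the unit sphere of $\nu$ is compact. For Class F, take single sites as cells and use only the value $a=1$, with $w_1=1$. For Class P, take $(a,w_a)$ from Lemma 1.

*Step 1: a prior.* Draw $b$ uniformly from the ball $|b|\le p$. Given $b$, generate a *base* Poisson process with intensities

$$
\Lambda(x,\pm y_L)=\frac{p|x|\pm x^\top b}{2y_L}.
$$

It satisfies the mean restriction, and its budget is $p^2y_L\le1/4$.

For $0\le k<L$ and $\varepsilon=\pm1$, a *jump of type* $(\Gamma,k,\varepsilon)$ has its site drawn from $\omega(\cdot\mid\Gamma)$. Independently, its size is $\varepsilon y_{k+1}$ with probability $2/3$ and $-\varepsilon y_k$ with probability $1/3$. The size has mean zero and second moment $y_k^2/2$.

A *packet* with label $(\Gamma,k,a,\varepsilon)$ consists of independent jumps of that type. It has exactly one jump in Class F, and a Poisson number with mean $a^2$ in Class P. Independently of $b$ and of each other, draw the numbers of packets with each label from Poisson laws with means

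$$
\frac{\omega(\Gamma)\,w_a}{16Ly_k^2}.
$$

Let $N$ consist of the base process and the jumps of all packets. Put

$$
V=\sum_{\text{packets}}a^2y_k^2,\qquad z=\sum_{\text{packets}}\varepsilon\,a\,y_k\,c_\Gamma .
$$

Condition on $b$ and the packet counts. Then $z$ is a fixed contrast. If $V\le1$, the conditional law of $N$ belongs to the class, with parameter $b$ and budget at most $1/4+V/2\le3/4$.

We have $\mathrm EV\le1/8$, and each packet adds at most $1/L$ to $V$. Since $e^{2u}-1\le(e^2-1)u$ on $[0,1]$, it follows that $\log\mathrm Ee^{2LV}\le(e^2-1)L/8\le L$. Therefore

$$
\Pr(V>1)\le e^{-L},\qquad H\sqrt{\Pr(V>1)}\le\delta. \tag{7}
$$

Taking expectations over the whole construction, define the average response to one additional jump:

$$
D_k(x)=\frac{\mathrm EF(N+(x,y_k))-\mathrm EF(N+(x,-y_k))}{2y_k},\qquad d_k=\sum_\Gamma\int_\Gamma c_\Gamma^\top D_k(x)\,\omega(dx).
$$

The next three steps bound $d_L$, $d_0$ and $d_L-d_0$.

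*Step 2: the smallest jumps.* Put $m(b)=\mathrm E[F\mid b]$. The hypothesis and (7) give $\|m(b)-b\|\le\rho+\delta$ throughout the ball.

The number of base jumps is Poisson with a mean free of $b$. Given that number, they are i.i.d. with a density affine in $b$. Thus $m$ is a Poisson mixture of polynomials, whose derivatives on the ball are bounded by a constant times the number of jumps. Termwise differentiation gives its Jacobian,

$$
\nabla m(b)=\int\frac{\mathrm E[F(N+(x,y_L))-F(N+(x,-y_L))\mid b]}{2y_L}\,x^\top dQ .
$$

Multiply by $M^\top$, take traces and average over $b$:

$$
\int c(x)^\top D_L(x)\,\omega(dx)=\mathrm{tr}(M)+\mathrm E\,\mathrm{div}\big[M^\top\{m(b)-b\}\big].
$$

A ball of radius $p$ in $\mathbb R^p$ has surface area equal to its volume. By the divergence theorem, the last term is the average of $(Mu)^\top\{m(pu)-pu\}$ over unit vectors $u$.

Because $S=I$, we have $Mu=\int Mx\,g(x)^\top u\,dQ$, so $\nu(Mu)\le1$. The last term is thus at most $\rho+\delta$ in absolute value. Using $\mathrm{tr}(M)=\lambda$, (6) and $\|D_L(x)\|\le H/y_L$, we obtain

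$$
d_L\ge\lambda-\rho-2\delta. \tag{8}
$$

*Step 3: the largest jumps.* Fix $\Gamma$. Add to $N$ an independent Poisson number, with mean one, of jumps whose sites have law $\omega(\cdot\mid\Gamma)$ and whose sizes are $\pm y_0$ with equal probability. This uses a budget of $y_0^2\le1/4$, so the conditional law remains in the class when $V\le1$.

For each sign $\varepsilon$, the addition is a single jump of size $\varepsilon y_0$ with probability $1/(2e)$. Given this event, the mean squared error for $c_\Gamma$ is at most $2e\rho^2\le9\rho^2$ when $V\le1$. Since $\mathrm Eb=0$, (7) gives

$$
\Big|\int c_\Gamma^\top\,\mathrm EF(N+(x,\varepsilon y_0))\,\omega(dx\mid\Gamma)\Big|\le3\rho+\delta .
$$

As $y_0=1/L$, this yields

$$
d_0\le3L(\rho+\delta). \tag{9}
$$

*Step 4: the sizes in between.* Given the packets' labels apart from their signs, the signs are independent and fair. The conditional mean of $\nu(z)$ is therefore at most $\tau\sqrt V$. Also $\mathrm E[z^\top b]=0$. Apply the hypothesis to the contrast $z$ when $V\le1$, and use Cauchy–Schwarz and (7) otherwise:

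$$
\mathrm E[z^\top F]\le\rho\,\mathrm E[\nu(z)1_{V\le1}]+H\,\mathrm E[\nu(z)1_{V>1}]\le\tau(\rho+\delta). \tag{10}
$$

I now compute the left side. Let $J_m^\varepsilon$ consist of $m$ new independent jumps of type $(\Gamma,k,\varepsilon)$, and put

$$
f_m(\Gamma,k)=\tfrac12\,c_\Gamma^\top\big\{\mathrm EF(N+J_m^+)-\mathrm EF(N+J_m^-)\big\}.
$$

Then $f_0=0$ and $|f_m|\le H$. The two point law of the sizes gives

$$
\sum_\Gamma\omega(\Gamma)f_1(\Gamma,k)=\tfrac23y_{k+1}d_{k+1}-\tfrac13y_kd_k=\tfrac13y_k(d_{k+1}-d_k). \tag{11}
$$

A Poisson variable $K$ satisfies $\mathrm E[K\phi(K)]=\mathrm E[K]\,\mathrm E[\phi(K+1)]$ for bounded $\phi$. Applying this to each packet count gives

$$
\mathrm E[z^\top F]=\sum_{k<L}\frac1{8Ly_k}\sum_\Gamma\omega(\Gamma)\,B(\Gamma,k).
$$

In Class F, $B=f_1$. In Class P, $B=\sum_aw_a\,a\,\psi(a^2)$, with $\psi$ formed from the $f_m$ as in Lemma 1. In either case $|B-f_1/\kappa|\le H4^{-L}$. By (11) the sum over $k$ telescopes, and

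$$
\Big|\mathrm E[z^\top F]-\frac{d_L-d_0}{24\kappa L}\Big|\le H4^{-L}\sum_{k<L}\frac{2^k}8\le\delta .
$$

With (10), this gives

$$
d_L-d_0\le48\kappa L\tau(\rho+\delta). \tag{12}
$$

Together, (8), (9) and (12) show that $\lambda\le53\kappa L\tau(\rho+\delta)$. By (5), the term involving $\delta$ is at most $1/2\le\lambda/2$. QED.

*Truncation.* The bound on $|F|$ in Theorem 7 costs little. In any experiment, suppose that $|b|\le p$ and that $\mathrm E[\{c^\top(G-b)\}^2]\le\Delta$ whenever $\nu(c)\le1$. Put

$$
G^\circ=G\,1\{|G|\le p^2+p\}.
$$

By (4), $\mathrm E|G-b|^2\le p\Delta$, so truncation occurs with probability at most $\Delta/p^3$. When it occurs, the squared error is $(c^\top b)^2\le p^3$. Hence

$$
\mathrm E[\{c^\top(G^\circ-b)\}^2]\le2\Delta\qquad\text{for }\nu(c)\le1. \tag{13}
$$

### 7.3 Proof of Theorem 3

(a) The value $\lambda^2$ is attained by (3). Conversely, let $\widetilde\beta(Y)$ be unbiased, and write $e_j$ for the coordinate vectors of $\mathbb R^n$.

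The law $Y\equiv0$ forces $\widetilde\beta(0)=0$. The law $Y=\pm\sqrt n\,e_j$, with a fair sign, forces $\widetilde\beta(\pm\sqrt n\,e_j)=\pm A_j/\sqrt n$ for some vector $A_j$. The same law shows that $\Delta(\widetilde\beta)\ge\|A_j\|^2$.

Fix $b$. Independently for each $j$, let $Y_j=\sqrt n\,\mathrm{sign}(x_j^\top b)$ with probability $t|x_j^\top b|/\sqrt n$, and $Y_j=0$ otherwise. For small $t>0$ this law satisfies (1) with $\beta=tb$. Unbiasedness gives

$$
tb=\frac tn\sum_jA_jx_j^\top b+O(t^2).
$$

Thus $n^{-1}\sum A_jx_j^\top=I$. Averaging the $A_j$ over tied predictors produces an instrument, so $\max_j\|A_j\|\ge\lambda$.

(b) Use Lewis coordinates and suppose $\Delta(\widetilde\beta)<\infty$. Given $N$ with a law in Class F, let $Y_j$ be $\sqrt n$ times the sum of the sizes at site $j$.

The $Y_j$ are independent, with means $x_j^\top b/\sqrt n$. Their average variance equals the budget. So Assumption 1 holds with $\beta=b/\sqrt n$.

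By (13), Theorem 7 applies to $F=\{\sqrt n\,\widetilde\beta(Y)\}^\circ$ with $\rho^2=2\Delta(\widetilde\beta)$ and $\kappa=1$. QED.

### 7.4 Proof of Theorem 4

Use Lewis coordinates throughout.

*Upper bounds.* Suppose $\int s(x)x\,dQ=c$ with $s$ bounded, and consider $n^{-1}\sum s(X_j)Y_j1\{|X_j|\le n\}$. Since $n|\beta|^2\le h^2$, adding its variance and squared bias shows that $n$ times its mean squared error is at most

$$
\|s\|_\infty^2\Big(1+\frac{h^2}n\,\mathrm E[|X|^21_{|X|\le n}]+h^2\{\mathrm E[|X|1_{|X|>n}]\}^2\Big).
$$

As $\mathrm E|X|<\infty$, this is $\|s\|_\infty^2\{1+o(1)\}$. For one contrast, choose $s$ with $\|s\|_\infty=\nu(c)$. For the vector, take $s=c^\top A$ with $A$ an optimal instrument. This is linear in $c$ and has $\|s\|_\infty\le\lambda\nu(c)$.

*Lower bound.* Consider estimators $\widetilde\beta_n$ and a subsequence along which $\Delta_n(\widetilde\beta_n)\to\Delta<\infty$.

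Given $N$ with $K\le n$ jumps, construct a sample as follows. Turn each jump $(x,y)$ into the observation $(x,\sqrt n\,y)$. Add $n-K$ independent observations $(X,0)$ with $X\sim Q$, and permute the sample at random. Let $F_n(N)$ be the conditional expectation, given $N$, of $(\sqrt n\,\widetilde\beta_n)^\circ$ on this sample. Put $F_n=0$ if $K>n$.

Fix a law in Class P. Write $\Lambda(x)=\sum_y\Lambda(x,y)$ and $\bar\Lambda=\int\Lambda(x)\,dQ$. Define a law $P_n$ for one observation by drawing $X\sim Q$ and then:

- if $\Lambda(X)\le n/2$, setting $Y=\sqrt n\,y$ with probability $\Lambda(X,y)/n$ for each size $y$, and $Y=0$ otherwise;
- if $\Lambda(X)>n/2$, setting $Y=X^\top b/\sqrt n$.

This law has $\beta=b/\sqrt n$, and its error variance is at most the budget. It satisfies B3 by (4).

I claim that the constructed sample is within $o(1)$ of $P_n^{\otimes n}$ in total variation. Replacing the Poisson count $K$ by a binomial $(n,\bar\Lambda/n)$ count changes its law by $o(1)$. The sample then becomes i.i.d. from the law $P_n'$ with density $1-\bar\Lambda/n$ at $Y=0$ and $\Lambda(x,y)/n$ at $Y=\sqrt n\,y$, relative to $Q$.

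Since $\Lambda$ is integrable, both $P_n$ and $P_n'$ give mass $o(1/n)$ to $\{\Lambda(x)>n/2\}$. Elsewhere they differ only at $Y=0$. For $n\ge2\bar\Lambda$, their squared Hellinger distance is therefore at most

$$
o(1/n)+\frac1{n^2}\int_{\Lambda(x)\le n/2}\{\Lambda(x)-\bar\Lambda\}^2dQ=o(1/n),
$$

by dominated convergence. This proves the claim.

The truncated estimators are uniformly bounded. So (13) and Jensen's inequality give

$$
\limsup_n\mathrm E[\{c^\top(F_n-b)\}^2]\le2\Delta\,\nu(c)^2
$$

for every $c$ and every law in Class P.

All these laws are dominated by the Poisson law $\mathbb P_0$ with $\Lambda(x,y)\equiv1$. Take a further subsequence along which $F_n$ converges weak-star in $L^\infty(\mathbb P_0)$, and choose a version $F$ of the limit with $|F|\le p^2+p$ everywhere. Under each law in Class P, $F_n\to F$ weakly in $L^2$. Weak lower semicontinuity passes the displayed bound to $F$.

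Theorem 7 now applies with $\rho^2=2\Delta$ and $\kappa=8\sqrt{2L}$. QED.

### 7.5 Proof of Theorem 5

Put $\xi=U/\sqrt n$ and $r=\widehat U/\sqrt n$, and let $G$ be the matrix with columns $g_j$. Define $\eta(v)_j=v_j\chi(v_j/|v|)$, with $\eta(0)=0$. Then

$$
\sqrt n(\widehat\beta_{\log}-\beta)=S^{-1}G\{\xi-\eta(r)\},\qquad\mathrm E|G\xi|^2=\mathrm E|\xi|^2\le1 .
$$

Theorem 2(b) and duality give $|S^{-1}c|\le\sqrt{p_*}\,\nu(c)$. It is thus enough to show that $\mathrm E[(z^\top\{\xi-\eta(r)\})^2]\le11/\ell^2$ for $z=G^\top u$ and any fixed unit vector $u$.

Note that $|z_j|\le1$ and $\ell>1$. Put $t_0=e^{-\ell}=\sqrt{2\mu}$, so that $\chi$ vanishes on $[-t_0,t_0]$. For any index set $I$, Gershgorin's theorem applied to the Gram matrix of $\{g_j:j\in I\}$ gives

$$
\sum_{j\in I}z_j^2\le1+\#I\cdot t_0^2/2. \tag{14}
$$

In particular, at most $2/t_0^2$ coordinates of $z$ exceed $t_0$ in absolute value. Also, each $\eta(v)$ has at most $1/t_0^2$ nonzero coordinates.

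With $v=\xi/|\xi|$ (or $v=0$ if $\xi=0$), write

$$
z^\top\{\xi-\eta(r)\}=\sum_jz_j\{1-\chi(z_j)\}\xi_j+|\xi|\sum_jz_jv_j\{\chi(z_j)-\chi(v_j)\}+z^\top\{\eta(\xi)-\eta(r)\}.
$$

*First term.* Its coefficients are nonrandom and bounded in absolute value by $|z_j|\log(1/|z_j|)/\ell\le1/(e\ell)$. Its root mean square is at most $1/(e\ell)$.

*Second term.* At most $3/t_0^2$ summands are nonzero. Each is bounded in absolute value by

$$
\frac1\ell\,|z_jv_j|\,\big|\log|z_j/v_j|\big|\le\frac{z_j^2+v_j^2}{2\ell},
$$

because $|t|\le\cosh t$. By (14), the term is at most $7|\xi|/(4\ell)$ in absolute value.

*Third term.* The function $t\chi(t)$ is 2-Lipschitz on $[-1,1]$, so $\eta$ is 2-Lipschitz on each sphere centered at zero. It is 1-Lipschitz along rays. Given two points, project the longer radially onto the sphere through the shorter. Neither resulting segment is longer than the original distance, so $\eta$ is 3-Lipschitz.

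By (14), the term is at most $3\sqrt2\,|r-\xi|$ in absolute value. Since $r_j-\xi_j=-x_j^\top S^{-1}G\xi/n$,

$$
|r-\xi|^2\le\frac{\max_j|x_j|}n\,(G\xi)^\top S^{-1}G\xi\le\mu|G\xi|^2 .
$$

Its root mean square is therefore at most $3\sqrt{2\mu}=3e^{-\ell}\le3/(e\ell)$.

The three bounds sum to $(4/e+7/4)/\ell<\sqrt{11}/\ell$. QED.

### 7.6 Proof of Theorem 6

Put $w_j=|x_j|/\sum_i|x_i|$. The variables $|x_j|/\sqrt p$ have uniformly bounded $q$-th moments, and each exceeds some fixed positive number with probability at least $1/2$. Hence

$$
\sum_jw_j^2\le\max_jw_j=O_P(n^{1/q-1})=o_P(p^{-2}).
$$

The $g_j$ are independent uniform unit vectors, independent of $w$. A common rescaling of the predictors changes none of the quantities in the theorem, so take $n^{-1}\sum|x_j|=1$. Then $S=\sum w_jg_jg_j^\top$ and $\|b\|=\sum w_j|g_j^\top b|$.

Given $w$, the expected squared Frobenius norm of $S-I/p$ is at most $\sum w_j^2$. Thus $pS-I\to0$ in operator norm, in probability, and $p_*/p\to1$.

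The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$
\mathrm E\Big[\sup_{|b|=1}\big|\,\|b\|-\gamma_p\big|\ \Big|\ w\Big]\le4\,\mathrm E\Big[\Big|\sum_j\varepsilon_jw_jg_j\Big|\ \Big|\ w\Big]\le4\Big(\sum_jw_j^2\Big)^{1/2}=o_P(\gamma_p).
$$

Theorem 2(d) now gives $\tau=1+o_P(1)$ and $\lambda\ge\{1-o_P(1)\}p\gamma_p$. In the other direction, by (3),

$$
\lambda^2\le\Delta(\widehat\beta)=\max_j\|S^{-1}g_j\|^2=\{1+o_P(1)\}p^2\gamma_p^2 .
$$

This proves the two limits. Theorem 3(b) then gives the lower bound.

For the upper bound, the spherical cap inequality $\Pr(|g_1^\top g_2|>t)\le2e^{-pt^2/2}$ implies

$$
\Pr\Big(\max_{i\ne j}|g_i^\top g_j|>p^{-1/4}\Big)\le n^2e^{-\sqrt p/2}\to0 .
$$

Also $\max_j|x_j|/(ns_{\min})=\max_jw_j/s_{\min}=o_P(1/p)$. So $\mu\le p^{-1/4}$ with probability tending to one, and Theorem 5 applies with $\ell\ge(\log p)/C$. QED.
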